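# Nash Equilibria in Generic Two-by-Two Quantum Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Introduction.

In the protocol of Eisert, Wilkens and Lewenstein ([EWL], [EW]), two players signal their moves to a referee by acting on the halves of a maximally entangled pair. A two-by-two game $\mathbf G$ thereby becomes a game $\mathbf G^Q$ whose pure strategies are the unit quaternions and whose mixed strategies are the probability measures on $\mathbf S^3$.

Call $\mathbf G$ generic if each player's four payoffs are distinct and have six distinct pairwise sums. Landsburg [L, Theorem 3.3] proved that for generic $\mathbf G$, every mixed equilibrium of $\mathbf G^Q$ is equivalent to one of five types. His proof rests on a quartic identity obtained by expanding a four-by-four determinant. Three-point supports then require three lemmas, several subcases, and a polynomial system whose solution is deferred to the working paper [NE]. Bolonek-Lasoń and Kosiński [BK] reworked the method for one particular game, using computer algebra for two-point supports and quoting Landsburg for larger ones. I know of no other proof of the theorem.

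This paper gives a short, self-contained proof. We record each mixed strategy as an average of three-by-three rotation matrices. In these terms:

1) Genericity makes each player's payoff a trace against an invertible diagonal matrix whose square has distinct entries.

2) An optimal response makes a certain product of three matrices symmetric.

Two brief lemmas lead from these facts to the classification. There is no determinant to expand and no polynomial system to solve.

The quaternionic model, the reduction to orthogonal supports and the description of optimal responses as an eigenspace come from [L]. The second moment matrix and the exchange of players by conjugation are used as in [BK]. Rotation matrices were applied to this protocol in [H], and their correspondence with second moments is described in [SSS, Section 4]. Fact 2) is the usual first order condition of the Procrustes problem [S]. The contribution here is the deduction of the classification from these ingredients.

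Section 1 sets up the model, Section 2 proves the lemmas, and Section 3 proves the theorem. Two definitions are misprinted in the arXiv text of [L], and I note the corrections where they arise. That text also gives one of the five types with two different orderings of a product. Section 3 proves the version that [L] argues for. Section 4, on which nothing earlier depends, shows that the other version holds too.

## 1. The Eisert-Wilkens-Lewenstein Model.

Identify the quaternions $p=p_0+p_1i+p_2j+p_3k$ with $\mathbf R^4$ and the imaginary quaternions with $\mathbf R^3$. The unit quaternions orthogonal to a unit quaternion $p$ are the products $pu$, or equally the products $up$, with $u$ an imaginary unit quaternion. Any such $u$ satisfies $u^2=-1$.

**Definition 1.1.** Let the outcomes $\mathbf{CC},\mathbf{DD},\mathbf{CD},\mathbf{DC}$ of $\mathbf G$ pay $X_0,\dots,X_3$ to Player One and $Y_0,\dots,Y_3$ to Player Two. In $\mathbf G^Q$, Players One and Two choose unit quaternions $p$ and $q$ and receive
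$$P_1(p,q)=\sum_{t=0}^3X_t\,(pq)_t^2,\qquad P_2(p,q)=\sum_{t=0}^3Y_t\,(pq)_t^2 .$$
A *strategy* is a probability measure on $\mathbf S^3$. An *equilibrium* is a pair of strategies, $\nu$ for Player One and $\mu$ for Player Two, each of which maximizes its owner's expected payoff against the other.

**Definition 1.2.** Two strategies are *equivalent* if they give the same outcome probabilities $\int (pq)_t^2\,d\mu(q)$ for all $p$ and $t$. (The squares are missing from the display in [L, 1.3], but the explanation and example that follow it require them.) Because $(pq)_0=\langle\bar p,q\rangle$, equivalence means equality of the second moment matrices
$$S_\mu=\int qq^T\,d\mu(q).$$

To *translate* a pair of strategies by a unit quaternion $s$ is to replace $p$ by $ps^{-1}$ and $q$ by $sq$. Two pairs are *equivalent* if they agree after a translation, up to equivalence of the individual strategies. These operations preserve equilibria.

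**Remarks 1.3.**

a) Define the *rank* of $\mu$ to be the rank of $S_\mu$. This matrix is positive semidefinite with trace one. By the spectral theorem, a strategy of rank $n$ is equivalent to one supported on exactly $n$ orthogonal points.

b) Player One's payoff against $\mu$ is a quadratic form in $p$. His optimal responses are therefore the unit vectors of its top eigenspace, which we call $L(\mu)$. In equilibrium $L(\mu)$ contains the support of $\nu$, so $\dim L(\mu)\ge\operatorname{rank}\nu$.

c) We have $(pq)_t^2=(\bar q\bar p)_t^2$. Hence if $(\nu,\mu)$ is an equilibrium, the conjugate pair $(\bar\mu,\bar\nu)$ is an equilibrium of the game with the $X_t$ and $Y_t$ interchanged. We call this *exchanging the players*.

## 2. Preliminary Results.

From now on $\mathbf G$ is generic.

**Notation 2.1.** A unit quaternion $p$ acts on $\mathbf R^3$ by the rotation $x\mapsto px\bar p$, whose matrix is
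$$R_p=\begin{pmatrix}
p_0^2+p_1^2-p_2^2-p_3^2&2(p_1p_2-p_0p_3)&2(p_1p_3+p_0p_2)\\
2(p_1p_2+p_0p_3)&p_0^2-p_1^2+p_2^2-p_3^2&2(p_2p_3-p_0p_1)\\
2(p_1p_3-p_0p_2)&2(p_2p_3+p_0p_1)&p_0^2-p_1^2-p_2^2+p_3^2
\end{pmatrix}.\tag{2.1.1}$$
Every rotation arises in this way, and $R_{pq}=R_pR_q$, $R_{\bar p}=R_p^T$. For imaginary $v$, the matrix $R_v=2vv^T-I$ is the half-turn about $v$. It is symmetric and has square $I$.

To the strategies $\nu$ and $\mu$ we attach the matrices
$$A=\int R_p\,d\nu(p),\qquad B=\int R_q\,d\mu(q).$$
If $A$ is diagonal, then (2.1.1) shows that $S_\nu$ is diagonal, so $\nu$ is equivalent to a strategy supported in $\{1,i,j,k\}$. If $A=0$, the diagonal of (2.1.1) shows further that all four probabilities are $1/4$. The same holds for $B$ and $\mu$.

**Proposition 2.2.** *There are invertible diagonal matrices $D$ and $E$ such that, up to additive constants, the expected payoffs are $\operatorname{tr}(ABD)$ and $\operatorname{tr}(ABE)$. Each of $D^2$ and $E^2$ has three distinct diagonal entries.*

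**Proof.** Put
$$D=\operatorname{diag}(d_1,d_2,d_3)=\tfrac14\operatorname{diag}(X_0+X_1-X_2-X_3,\ X_0-X_1+X_2-X_3,\ X_0-X_1-X_2+X_3).$$
By (2.1.1), $\sum X_tr_t^2=\frac14\sum X_t+\operatorname{tr}(R_rD)$ for every unit quaternion $r$. Set $r=pq$ and integrate. No $d_m$ vanishes, because the pairwise sums are distinct. For $m\ne n$, each of $d_m\pm d_n$ is half the difference of two distinct payoffs, so $d_m^2\ne d_n^2$. Define $E$ in the same way from the $Y_t$. ∎

Exchanging the players replaces $(A,B,D,E)$ by $(B^T,A^T,E,D)$.

Since every matrix commutes with its square,
$$\text{if }N^2\text{ is diagonal with distinct diagonal entries, then }N\text{ is diagonal.}\tag{2.2.1}$$
For example, if $N=R_rD$ is symmetric, then $N^2=N^TN=D^2$, so $R_r$ is diagonal. Thus
$$R_rD\text{ is symmetric if and only if }r\in Q_8=\{\pm1,\pm i,\pm j,\pm k\}.\tag{2.2.2}$$

**Proposition 2.3.** *If $r$ is an optimal response to $\mu$, then $R_rBD$ is symmetric.*

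**Proof.** For skew-symmetric $W$, the matrix $e^{tW}R_r$ is a rotation, so $\operatorname{tr}(e^{tW}R_rBD)$ is maximal at $t=0$. Hence $\operatorname{tr}(WR_rBD)=0$ for every skew-symmetric $W$. ∎

The first lemma handles all supports of three or four points.

**Lemma 2.4.** *Suppose $L(\mu)$ contains the hyperplane orthogonal to a unit quaternion $s$. Then $B=cR_s^TD^{-1}$ for some real $c$, and $\mu$ has rank at least three. If $L(\mu)=\mathbf R^4$, then $B=0$.*

**Proof.** Put $M=R_sBD$. For each imaginary unit quaternion $x$, the response $xs$ is optimal, so $R_xM$ is symmetric. Since $R_i+R_j+R_k=-I$, the matrix $M$ is itself symmetric. Therefore $R_xM=(R_xM)^T=MR_x$, and $M$ preserves the axis of every half-turn. It follows that $M=cI$. If $s$ is also optimal, comparing the payoffs of $s$ and $is$ gives $3c=-c$, so $B=0$.

In any case $B^TB=c^2D^{-2}$ either vanishes or has three distinct eigenvalues. A strategy of rank at most two is equivalent to one that plays orthogonal points $q,vq$ with probabilities $\alpha,\beta\ge0$. For such a strategy,
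$$B=(\alpha I+\beta R_v)R_q,\tag{2.4.1}$$
so $B^TB$ has eigenvalues $1,(\alpha-\beta)^2,(\alpha-\beta)^2$. Hence $\mu$ has rank at least three. ∎

The second lemma handles supports of two points. Following [L], put $K(p)=p_0p_1p_2p_3$. For unit $p$, formula (2.1.1) gives
$$16K(p)=(R_p)_{21}^2-(R_p)_{12}^2.\tag{2.5.1}$$

**Lemma 2.5.** *Let $\mu$ play the orthogonal points $q,vq$ with probabilities $\alpha,\beta$.*

*a) If $p$ is an optimal response, then $pv$ is optimal if and only if $\alpha=\beta$.*

*b) If $\alpha\ne\beta$, then $\alpha^2K(rq)=\beta^2K(rvq)$ for all $r\in L(\mu)$.*

**Proof.** a) If $\alpha=\beta$, then $R_vB=B$ by (2.4.1), so $p$ and $pv$ earn the same payoff.

Conversely, suppose both are optimal. For every unit $r$ in their span, both $r$ and $rv$ are optimal. By (2.3), the matrices
$$(\alpha R_{rq}+\beta R_{rvq})D\qquad\text{and}\qquad(\alpha R_{rvq}+\beta R_{rq})D$$
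are symmetric. If $\alpha\neq\beta$, it follows that $R_{rq}D$ is symmetric for a whole circle of values of $r$, contrary to (2.2.2).

b) By homogeneity we may take $r$ to be a unit. Put
$$C^\pm=\alpha R_{rq}\pm\beta R_{rvq}=R_r(\alpha I\pm\beta R_v)R_q .$$
Then $(C^+D)(C^-D^{-1})^T=(\alpha^2-\beta^2)I\neq0$. The matrix $C^+D$ is symmetric by (2.3), so $C^-D^{-1}$ is symmetric too. In particular,
$$C^+_{12}\,d_2=C^+_{21}\,d_1,\qquad C^-_{12}/d_2=C^-_{21}/d_1 .$$
Multiplying these equations eliminates the payoffs:
$$\alpha^2(R_{rq})_{12}^2-\beta^2(R_{rvq})_{12}^2=\alpha^2(R_{rq})_{21}^2-\beta^2(R_{rvq})_{21}^2 .$$
Now apply (2.5.1). ∎

**Remark.** Part b) is the two-point case of the determinant identity [L, Theorem 2.4]. The cancellation of $D$ in its proof is the scale invariance of Bristol's relative gain array [B].

## 3. Classification.

**Definition 3.1.** A quadruple of quaternions $(p,q,r,s)$ is *intertwined* if, for some constant $c\ne0$,
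$$c\,K(xp+yq)=K(xr+ys)\qquad\text{for all real }x,y.$$
It is *fully intertwined* if $(p,r,q,s)$ is intertwined as well. Two planes through the origin of $\mathbf R^4$ are *parallel* if left multiplication by a unit quaternion carries one to the other.

The letter $K$ is missing from the display in [L, 3.2]. The description by quotients that follows that display requires it, as does the proof of [L, 3.10]; see also Example 4.1. The meaning of "parallel" is the one supplied by [L, 3.10b].

**Theorem 3.2** (Landsburg). *If $\mathbf G$ is a generic two-by-two game, then every equilibrium of $\mathbf G^Q$ is equivalent to a pair $(\nu,\mu)$ of one of these types:*

*a) Both strategies give probability $1/4$ to each of four orthogonal points.*

*b) Each support consists of three of the points $1,i,j,k$.*

*c) The support of $\mu$ is an orthogonal pair $1,v$, the support of $\nu$ is an orthogonal pair $p,pu$, and the quadruple of products $(p,pv,pu,puv)$ is fully intertwined.*

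*d) Both strategies give probability $1/2$ to each of two orthogonal points, and the two supports span parallel planes.*

*e) Both strategies are pure and belong to $\{1,i,j,k\}$.*

Type c) is stated as in [L, 3.10a], with the names $u$ and $v$ interchanged. For the variant with $pvu$ in place of $puv$, see Proposition 4.2.

**Proof.** Let $(\nu,\mu)$ be an equilibrium. By (1.3a) we may assume that each support consists of orthogonal points.

**Case I: Some strategy has rank at least three.** By (1.3b) and Lemma 2.4, with the players exchanged if necessary, both strategies have rank at least three.

If one has rank four, Lemma 2.4 shows that the matrix of the other vanishes. By (2.1) the other then has rank four as well, so $A=B=0$. This is type a).

Otherwise both have rank three. Translate so that the support of $\nu$ spans the imaginary quaternions. Lemma 2.4 with $s=1$ shows that $B=cD^{-1}$ is diagonal. With the players exchanged, it gives $A^T=c'RE^{-1}$ for some rotation $R$. Here $c'\ne0$, since $\nu$ does not have rank four. As an average of half-turns, $A$ is symmetric, so
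$$A^2=AA^T=c'^2E^{-2}.$$
By (2.2.1), $A$ is diagonal too. By (2.1), this is type b).

**Case II: Some strategy has rank one.** Against a pure strategy $q$, the only optimal responses are $\pm e\bar q$, where $e\in\{1,i,j,k\}$ corresponds to the largest $X_t$. The same reasoning applies with the players exchanged, so both strategies are pure. Translating so that $q=1$ gives type e).

**Case III: Both strategies have rank two.** After a translation, $\mu$ plays $1,v$ with probabilities $\alpha,\beta>0$, and $\nu$ plays $p,pu$ with probabilities $\gamma,\delta>0$, where $u$ and $v$ are imaginary.

By Lemma 2.4, $L(\mu)$ has dimension at most two, so it is the span of $p$ and $pu$. Since $pv$ is orthogonal to $p$, it is optimal exactly when $u=\pm v$. Lemma 2.5a therefore says that $\alpha=\beta$ if and only if $u=\pm v$.

When the players are exchanged, Player One plays $1,v$ and Player Two plays $\bar p,u\bar p$, up to signs. The same argument then shows that $\gamma=\delta$ if and only if $u=\pm v$.

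If $u=\pm v$, all four probabilities are $1/2$, and left multiplication by $p$ carries the span of $1,v$ to the span of $p,pu$. This is type d).

If $u\ne\pm v$, then $\alpha\ne\beta$ and $\gamma\ne\delta$. Lemma 2.5b with $r=xp+y\,pu$ gives
$$\alpha^2K(xp+y\,pu)=\beta^2K(x\,pv+y\,puv).$$
With the players exchanged and $r=x-yv$, it gives $\gamma^2K(r\bar p)=\delta^2K(ru\bar p)$. Since $K(\bar z)=-K(z)$ and $K(-z)=K(z)$, this reads
$$\gamma^2K(xp+y\,pv)=\delta^2K(x\,pu+y\,puv).$$
The two displayed identities give type c). ∎

## 4. Remarks on Intertwining.

**Example 4.1.** Type c) cannot be omitted. Take the generic game with $X=(4,3,2,0)$ and $Y=(4,0,2,3)$. Let $\nu$ play $1,i$ and let $\mu$ play $1,k$, each with probabilities $2/3,1/3$. Then $A$ and $B$ are diagonal, so each player maximizes a diagonal quadratic form. Its values at $1,i,j,k$ are $\frac13(8,8,7,4)$ for Player One and $\frac13(8,4,7,8)$ for Player Two. Hence $(\nu,\mu)$ is an equilibrium.

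Equivalence preserves the eigenvalues of $S_\mu$, so this equilibrium has no type other than c). If $K$ were left out of Definition 3.1, type c) would require $pu$ to be a real multiple of $p$, which is impossible. So $K$ must be restored.

In the statement of [L, Theorem 3.3], the last member of the quadruple is printed as $pvu$, whereas the argument in [L, 3.10] concerns the product of the two strategies, here $puv$. This appears to be a slip of notation, but the printed version is also true.

**Proposition 4.2.** *In Case III with $u\ne\pm v$, the quadruple $(p,pv,pu,pvu)$ is fully intertwined, after replacing $p$ by $pu$ if necessary.*

The replacement only reorders the support of $\nu$ and changes a sign, so it preserves the equivalence class.

**Proof.** We first show that $u$ and $v$ span a coordinate plane preserved by $R_p$. Put $w=pu\bar p=R_pu$ and $b=\alpha-\beta$. Then $0<|b|<1$ and $B=bI+(1-b)vv^T$. Let $M=R_pBD$.

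Every unit quaternion $(x+yw)p$ is optimal, so $TM$ is symmetric for every rotation $T$ about $w$. Hence $M$ is symmetric and
$$M^2=(TM)^T(TM)=(TM)(TM)^T=TM^2T^T.$$
Thus $M^2=DB^2D$ has the form $\lambda I+\kappa ww^T$, that is,
$$b^2D^2-\lambda I=\kappa ww^T-(1-b^2)(Dv)(Dv)^T.\tag{4.2.1}$$
The left side is diagonal of rank at least two. Comparing ranges, we see that $w$ and $Dv$ span a coordinate plane $\Pi$.

Exchanging the players and translating by $p$ replaces $(p,u,v,w,D)$ by $(\bar p,R_pv,w,v,E)$. So $v$ and $Ew$ also span a coordinate plane. That plane is invariant under diagonal matrices, so it contains $w$ and $Dv$ and equals $\Pi$.

Since $M$ and $R_wM$ are symmetric, the invertible matrix $M$ commutes with $R_w$ and preserves the line through $w$. Therefore $u$ is a multiple of $BDw$, which lies in $\Pi$. By the exchange, $R_pv\in\Pi$ too. Thus $u,v$ span $\Pi$, and $R_p\Pi=\Pi$.

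Permuting $i,j,k$ cyclically, we may assume that $\Pi$ is spanned by $j,k$. Then $p$ commutes or anticommutes with $i$, so it lies in $\operatorname{span}(1,i)$ or in $\Pi$. Right multiplication by $u$ or $v$ interchanges these two planes. For unit quaternions $r,s$, one in each plane, $K(xr+ys)$ is a constant times $x^2y^2$. The constant vanishes exactly when $r$ or $s$ lies in $Q_8$. So it suffices to arrange that all or none of $p,pv,pu,pvu$ lie in $Q_8$.

For $r=p$ and $r=pu$, the matrix $(\alpha R_r+\beta R_{rv})D$ is symmetric. By (2.2.2), $r\in Q_8$ if and only if $rv\in Q_8$. Exchanging the players shows likewise that $p\in Q_8$ if and only if $pu\in Q_8$. So all or none of $p,pv,pu,puv$ lie in $Q_8$. If all do, then so do $u$, $v$ and $pvu$, and we are done.

Suppose none do. If $pvu\notin Q_8$ we are done, and if $puvu\notin Q_8$ we are done after replacing $p$ by $pu$. If both lay in $Q_8$, so would $w=(puvu)(pvu)^{-1}$. Then (4.2.1) would make $(Dv)(Dv)^T$ diagonal, so that $v\in Q_8$ and $B$ would be diagonal. The unit $u$, being a multiple of $BDw$, would also lie in $Q_8$. This would give $p=(pvu)(vu)^{-1}\in Q_8$, a contradiction. ∎
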